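\documentclass[pre,onecolumn,showpacs]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\re}{\mathrm{Re}\,}
\newcommand{\st}[1]{\medskip\noindent{\bf #1}}
\newcommand{\done}{\hfill$\Box$\medskip}

\begin{document}

\title{Forgetting Curves and the Convergence of Learning\\
in Zero-Sum Multiagent Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We consider continuous-time reinforcement learners with logit choice who play
pairwise zero-sum games on a connected graph. Each weights past rewards by its
own nonincreasing, integrable forgetting curve. For continuous curves we find a
necessary and sufficient condition for convergence in every such game: the
Fourier transforms of the curves must be balanced, edge by edge, by nonresonant
L\'evy exponents. If no balance exists, then in suitable finite games play
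fails to converge from an open set of histories, emulates any prescribed
continuous map of a compact convex set, and can have positive topological
entropy. It follows that two agents with finite histories always converge if
their weights taper quadratically, but can be chaotic if they share a flat
window. A single agent is compatible with every network of exponentially
forgetting partners exactly when its renewal density is nonincreasing, and this
is also the exact condition for its regret to vanish at high sensitivity.
\end{abstract}
\pacs{05.45.-a, 02.50.Le, 87.23.-n}
\maketitle

Whether a group of adaptive agents settles down or keeps changing is a basic
question in economics, biology, and machine learning. The answer depends on how
the agents remember. Models usually let memory decay exponentially, because
this gives ordinary differential equations. Yet people forget according to
other laws \cite{Wix91}, and machines often store only a finite history.

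Take a population of competitors, each of which scores its actions by past
rewards, weighted according to their age. Here we determine which combinations
of continuous, nonincreasing, integrable weights bring the population to
equilibrium in every zero-sum network game. We also show that, outside a
resonant borderline case, the alternative to convergence is arbitrarily
complicated behavior in suitably chosen games.

Our starting point is the coupled replicator model of Sato and Crutchfield
\cite{Sat03}, who listed finite histories among the extensions still to be
developed. With perfect memory, zero-sum learning is Hamiltonian \cite{Hof96},
and simulations of rock-scissors-paper show chaos \cite{Sat02}. With
exponential decay it converges, both for two agents \cite{Hof05,Les05} and on
networks \cite{Gao21,Leo21}. Less is known about other memories. Power laws
were explored in Ref.~\cite{Lub10}. Passivity theory gives stability conditions
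and instability examples for learners that filter their rewards
\cite{Gao21,Mab16,Abd26}, and relates these to regret \cite{Abd25}. Flat
windows are known to incur linear regret \cite{Sch24}. Replicator dynamics can
approximate arbitrary flows when the game is unrestricted \cite{And21}. We know
of no published criterion on the memories that is both necessary and sufficient
for global convergence in zero-sum games.

Two of our tools come from control theory. The L\'evy exponents below are a
form of the multipliers of O'Shea, Zames, and Falb \cite{Zam68}. The use of
convex separation to turn the absence of a multiplier into an instability
appears, for discrete time and a freely chosen nonlinearity, in
Ref.~\cite{Kha24}. In our problem time is continuous and the nonlinearity is
fixed. The main work is to realize the instability in a finite zero-sum game
and to make it persist on an open set of histories.

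Our model has $n\ge2$ agents at the vertices of a connected graph; $a\sim b$
means that $a$ and $b$ are neighbors. A \emph{zero-sum game} on the graph gives
each agent a finite set of actions and each edge a pair of payoff matrices,
possibly zero, with $A^{ba}=-(A^{ab})^{T}$. If $x^a(t)$ is agent $a$'s choice
distribution, its reward vector at time $t\ge0$ is
$R^a(t)=\sum_{b\sim a}A^{ab}x^b(t)$. For $t<0$ the rewards are arbitrary
bounded measurable functions, which we call the \emph{history} and measure in
the supremum norm. The zero history is a blank memory.

A \emph{forgetting curve} is a nonincreasing, right-continuous, integrable
function $k:[0,\infty)\to[0,1]$ with $k(0)=1$. An agent with curve $k_a$ and
sensitivity $\beta_a\in(0,\infty)$ obeys
\begin{equation}
Q^a(t)=\int_0^\infty k_a(h)R^a(t-h)\,dh
\quad\text{and}\quad
x^a_i(t)=\frac{e^{\beta_aQ^a_i(t)}}{\sum_j e^{\beta_aQ^a_j(t)}}~.
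\label{model}
\end{equation}
For $k_a(h)=e^{-\alpha_ah}$ these are the coupled replicator equations of
Ref.~\cite{Sat03}. In general we put $\alpha_a=1/\int k_a$ and $\mu_a=-dk_a$.
The probability measure $\mu_a$ is the law of the lifetime of a memory, and
\begin{equation}
\dot Q^a=R^a-\mu_a*R^a~.
\label{Qdot}
\end{equation}
Equations (\ref{model}) are Volterra equations with a Lipschitz nonlinearity.
They have a unique solution, which depends continuously on the history over
bounded times. Their rest points, where $Q^a=R^a/\alpha_a$, are the logit
equilibria \cite{McK95}, and one exists by Brouwer's theorem. We call the
network \emph{convergent} if $x(t)$ tends to a logit equilibrium for every
zero-sum game on the graph, all sensitivities, and every history. This is a
property of the graph and the curves alone.

To state the criterion, consider functionals of L\'evy--Khintchine form,
\begin{equation}
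\Lambda(G)=\kappa G(0)+\lambda G'(0)-qG''(0)
+\int\big[G(0)-G(h)+hG'(0)1_{|h|\le1}\big]\,\nu(dh)~,
\label{LK}
\end{equation}
where $\kappa,q\ge0$, $\lambda\in\R$, and $\nu$ is a measure on
$\R\setminus\{0\}$ with $\int\min(1,h^2)\,\nu(dh)<\infty$. The function
$\psi(\omega)=\Lambda(e^{i\omega\,\cdot})$ is a \emph{L\'evy exponent}. Its
real part is $\kappa+q\omega^2+\int(1-\cos\omega h)\,\nu(dh)\ge0$. Write
$\hat k(\omega)=\int_0^\infty k(h)e^{i\omega h}dh$. A \emph{balance} is a family
of L\'evy exponents $\psi_a$, not all zero, such that
\begin{equation}
\psi_a(\omega)\,\hat k_a(\omega)=\overline{\psi_b(\omega)\,\hat k_b(\omega)}
\qquad\text{for all }a\sim b\text{ and }\omega\in\R~.
\label{balance}
\end{equation}
It is \emph{resonant} if $\re\psi_a(\omega)=\re\psi_b(\omega)=0$ for some edge
$a\sim b$ and some $\omega\ne0$. For example, exponential curves have the
nonresonant balance $\psi_a=\alpha_a-i\omega$.

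\st{Theorem 1.} \emph{A network with continuous forgetting curves is convergent
if and only if it has a nonresonant balance. More precisely:}
\begin{enumerate}
\item[(i)] \emph{If there is a nonresonant balance, the network is convergent.}
\item[(ii)] \emph{If the curves are continuous and there is a resonant balance,
then matching pennies on one edge, with large stakes, has a nonconstant
periodic solution.}
\item[(iii)] \emph{If there is no balance, the network is not convergent.}
\end{enumerate}

Parts (i) and (iii) do not require continuity. Part (iii) holds in the
following stronger form.

\st{Theorem 2.} \emph{Suppose that there is no balance. Let $\Gamma$ be a
continuous map of a compact convex set $M\subset\R^D$ into itself, and let
$\eta>0$. There are a zero-sum game on the graph, a family of histories
depending continuously on $y_0\in M$, and numbers $\delta,\beta_0>0$ with the
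following property. If all $\beta_a\ge\beta_0$, and the payoffs and the history
for $y_0$ are changed by at most $\delta$, then play does not converge.
Moreover, it produces signals $y_1,y_2,\ldots\in M$ that depend continuously on
the history and satisfy}
\begin{equation}
|y_{j+1}-\Gamma(y_j)|<\eta\qquad\text{for all }j\ge0~.
\label{emulate}
\end{equation}
\emph{The signal $y_j$ is a weighted time average of a linear function of the
choice distributions, completed by time $O(j)$. For suitable $\Gamma$ and
$\eta$ the topological entropy is positive, in the sense that exponentially
many trajectories can be distinguished by time $t$ at a fixed resolution.}
\medskip

Both theorems rest on one duality. By \emph{edge functions} we mean smooth
functions $F_{ab}$ on $\R$, for $a\sim b$, that are bounded, have bounded
derivatives, and satisfy $F_{ba}(s)=-F_{ab}(-s)$. We associate with them
\begin{equation}
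G_a=K_a\sum_{b\sim a}F_{ab}~,\quad\text{where}\quad
(K_aF)(s)=\int_0^\infty k_a(h)F(s+h)\,dh~.
\label{G}
\end{equation}
Let $E$ be the Banach space of $C^2$ functions that vanish at infinity together
with two derivatives, and let $E_0=\{G\in E:G'(0)=0\}$. Call $G\in E$
\emph{peaked} if $G(0)>0$, $G''(0)<0$, and $G(s)<G(0)$ for $s\ne0$. The peaked
functions form an open convex cone $\mathcal P$ in $E_0$.

\st{Lemma.} \emph{(a) L\'evy exponents satisfy Eq.~(\ref{balance}) if and only
if, for all edge functions,}
\begin{equation}
\sum_a\Lambda_a(G_a)=0~.
\label{dual}
\end{equation}
\emph{(b) If there is no balance, then there are compactly supported edge
functions, affine near $0$, for which every $G_a$ is peaked.}

\medskip\noindent\emph{Proof.} (a) For $F_{ab}(s)=e^{i\omega s}$ on a single
edge, Eq.~(\ref{dual}) is Eq.~(\ref{balance}). Fourier inversion then gives
Eq.~(\ref{dual}) for compactly supported edge functions. Since
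$(K_aF)'(s)=\int F(s+h)\,\mu_a(dh)-F(s)$, the left side of Eq.~(\ref{dual}) is
continuous under bounded pointwise convergence of the $F_{ab}$ and $F_{ab}'$.
All edge functions are such limits of compactly supported ones that are affine
near $0$. So Eq.~(\ref{dual}) for this special class implies it in general.

(b) Let $\mathcal V\subset E^n$ be the space of families $(G_a)$ that arise
from the special class, and suppose that it misses $\mathcal P^n$. By the
Hahn--Banach theorem, some continuous functional on $E_0^n$ vanishes on
$\mathcal V\cap E_0^n$ and is positive on $\mathcal P^n$. As $E_0^n$ is closed
and of finite codimension, this extends to a continuous functional
$\sum_a\Lambda_a$ on $E^n$ that vanishes on $\mathcal V$. Any $G\in E$ with
$G(0)=\sup G$ is a limit of peaked functions, so $\Lambda_a(G)\ge0$.
Courr\`ege's theorem \cite{Cou65} says that a functional with this property has
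the form (\ref{LK}) on $C_c^\infty$, and hence on $E$. By the proof of (a), the
$\Lambda_a$ give a balance.\done

\noindent\emph{Proof of Theorem 1(i).} Fix a logit equilibrium $x^*$, with
memories $Q^*$. Put $\xi^a=x^a-x^{*a}$ and $\zeta^a=\beta_a(Q^a-Q^{*a})$. We
first show that play spends arbitrarily long intervals arbitrarily near $x^*$,
and then that it is captured there.

By Eq.~(\ref{Qdot}), $x(t)$ is Lipschitz. The locally uniform limit points of
$x(t+\cdot)$ as $t\to\infty$ thus form a nonempty compact shift-invariant set
$\Omega$. Its elements solve Eqs.~(\ref{model}) on the whole line, so by
Eq.~(\ref{Qdot}) they are smooth with uniformly bounded derivatives of each
order. Let $\langle\cdot\rangle$ be the average over a shift-invariant
probability measure on $\Omega$. By stationarity and the zero-sum condition,
\[
F_{ab}(s)=\langle\xi^a(0)\cdot A^{ab}\xi^b(-s)\rangle
\]
are edge functions, and $\beta_aG_a(s)=\langle\xi^a(0)\cdot\zeta^a(-s)\rangle$.
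In terms of relative entropy,
\begin{align}
\beta_a[G_a(0)-G_a(s)]&=\big\langle\KL\big(x^a(0)\,\|\,x^a(-s)\big)\big\rangle\ge0~,
\label{KL1}\\
\beta_aG_a(0)&=\big\langle\KL\big(x^a(0)\,\|\,x^{*a}\big)
+\KL\big(x^{*a}\,\|\,x^a(0)\big)\big\rangle\ge0~.
\label{KL2}
\end{align}
In Eq.~(\ref{KL1}) the normalizing factors and the terms containing $x^*$
cancel by stationarity. Thus $G_a'(0)=0$, and every term of every
$\Lambda_a(G_a)$ is nonnegative. By Eq.~(\ref{dual}) they all vanish.

Let $H_a$ be the closed group of those $h$ that are almost surely periods of
$x^a$. By Eq.~(\ref{KL1}) it contains the support of $\nu_a$. If $\kappa_a>0$,
then $H_a=\R$ by Eq.~(\ref{KL2}). If $q_a>0$, then $G_a''(0)=0$, so Pinsker's
inequality gives $\langle|\dot x^a|^2\rangle=0$, and again $H_a=\R$. Hence
$H_a+H_b$ is dense for every edge. Otherwise it would lie in a lattice $L\Z$,
and the balance would be resonant at $2\pi/L$.

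Every element of $H_a$ or $H_b$ is a period of $F_{ab}$, so all the $F_{ab}$
are constant. Then $\sum_a\alpha_aG_a(0)=\sum_a\sum_{b\sim a}F_{ab}=0$, and
Eq.~(\ref{KL2}) gives $x\equiv x^*$ almost surely. Thus $x^*\in\Omega$, which
was the first claim.

For the second, write $\xi^a=\Sigma_a\zeta^a+O(|\zeta^a|^2)$, where
$\Sigma_a=\mathrm{diag}(x^{*a})-x^{*a}(x^{*a})^T$ is positive semidefinite. Let
$J(h)$ be the matrix with blocks $\beta_ak_a(h)A^{ab}$. For $t\ge t_0\ge0$,
\begin{equation}
\zeta(t)=f(t)+\int_{t_0}^tJ(t-t')\big[\Sigma\zeta(t')+O(|\zeta(t')|^2)\big]dt'~,
\label{local}
\end{equation}
where $f$ is the contribution of times before $t_0$. It tends to zero, and by
the first claim $t_0$ can be chosen to make $\sup|f|$ arbitrarily small. The
Paley--Wiener theorem \cite{Gri90} says that the kernel $J\Sigma$ has an
integrable resolvent if $I-\int_0^\infty e^{-sh}J(h)\Sigma\,dh$ is invertible
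for $\re s\ge0$.

Suppose that this matrix has a null vector $\zeta$ at $s=-i\omega$. Put
$\xi=\Sigma\zeta$ and
$w_{ab}=\overline{\xi^a}\cdot A^{ab}\xi^b=-\overline{w_{ba}}$. Then
\[
p_a:=\beta_a^{-1}\,\overline{\xi^a}\cdot\zeta^a
=\hat k_a(\omega)\sum_{b\sim a}w_{ab}
\]
is nonnegative, and vanishes only if $\xi^a=0$. By Eq.~(\ref{balance}),
$\sum_ap_a\,\re\psi_a(\omega)=0$. If $\omega\ne0$, nonresonance gives $\xi=0$ at
one end of each edge. So all $w_{ab}$ and $p_a$ vanish, whence $\xi=0$ and
$\zeta=0$. If $\omega=0$, the same argument applies with $\alpha_a$ in place of
$\psi_a(\omega)$.

This reasoning is unchanged when $J$ is multiplied by any number in $[0,1]$,
and the transform of $J$ is $O(1/|s|)$. By the argument principle the
determinant has no zeros with $\re s\ge0$, so the resolvent is integrable.
Applied to Eq.~(\ref{local}), it gives
$\sup|\zeta|\le C\sup|f|+C\sup|\zeta|^2$ on every interval $[t_0,t]$. By
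continuity $\zeta$ remains small. It also gives
$\limsup|\zeta|\le C\limsup|\zeta|^2$, and so $\zeta\to0$.\done

\noindent\emph{Proof of Theorem 1(ii).} Let the edge $a\sim b$ be resonant at
$\omega_0=2\pi/L>0$. Then $\psi_a=i\lambda_a'\omega+P_a(\omega)$, where
$\lambda_a'$ is real, $P_a=\int(1-e^{i\omega h})\,\nu_a(dh)$, and $\nu_a$ is a
finite measure on $L\Z$. The same holds for $b$. The lifetime laws have no
atoms, so $\hat k=(\hat\mu-1)/i\omega$ never vanishes for any agent. Since the
graph is connected, none of the exponents is identically zero.

Equation (\ref{balance}) now reads
$\psi_a(1-\hat\mu_a)=-\overline{\psi_b(1-\hat\mu_b)}$. Fix $\omega$. By Wiener's
lemma, the Fourier coefficients of an atomless measure on a circle tend to zero
in mean square. Hence $\hat\mu_a$ and $\hat\mu_b$ tend to zero along a common
subsequence of the points $\omega+j\omega_0$. It follows that
$\lambda_a'=\lambda_b'$. If both were zero, it would also follow that
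$P_a=-\overline{P_b}$, so that $\re P_a\equiv0$ and $\psi_a\equiv0$. Thus
$\lambda_a'=\lambda_b'\ne0$, and Eq.~(\ref{balance}) gives
$\hat k_a=-\overline{\hat k_b}$ at all nonzero multiples of $\omega_0$. In other
words, on $L$-periodic functions of mean zero, the adjoint of convolution with
$k_a$ is convolution with $-k_b$.

Give $a$ and $b$ the actions $\pm1$, and let $b$ pay $a$ their product times a
stake $A$. Let $S(X)$ be the entropy of a choice with mean $X$. Maximize
\[
\int_0^L\Big[A\,X\,(k_a*Y)+\beta_a^{-1}S(X)+\beta_b^{-1}S(Y)\Big]dt
\]
over measurable $X,Y:\R\to[-1,1]$ that change sign under a shift by $L/2$. The
maximum exists by weak compactness, since convolution is a compact operator and
$S$ is concave. For large $A$ it exceeds the value at $X=Y=0$, because
$\hat k_a(\omega_0)\ne0$. The maximizer is then nonconstant. Maximizing over
each variable separately gives $X=\tanh(\beta_aA\,k_a*Y)$ and
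$Y=\tanh(-\beta_bA\,k_b*X)$, since these pointwise maximizers have the required
symmetry. These are Eqs.~(\ref{model}).\done

The idea behind Theorem 2 is to let the actions be phases on a long circle,
around which all agents advance together. An agent evaluates a phase near the
front against its neighbors' past phases, which lie behind it. It therefore
feels only one half of each edge's payoff function, while its neighbor feels
the other half. Near the front, the zero-sum condition places almost no
restriction on the design. It matters only because an agent might prefer to
jump far away, and the peaked functions of the Lemma prevent this.

\medskip\noindent\emph{Proof of Theorem 2. Step 1: the game.} Rescale $M$ to
have diameter at most $1$. Choose $0<r<\min(\eta,1)/20$ such that
$|\Gamma(y)-\Gamma(y')|<\eta/3$ whenever $|y-y'|\le3r$. Choose
$0<\ell\le1$ with $k_a(2\ell)\ge1-r$ for all $a$. Take $F_{ab}$ and $G_a$ from
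part (b) of the Lemma, and $0<w\le\ell/2$ such that each $F_{ab}$ is affine on
$[-w,w]$. Its slope there is $f_{ab}=f_{ba}$.

Let $1\sim2$ be an edge, and put $p(1)=2$ and $p(2)=1$. For any other agent $a$,
let $p(a)$ be a neighbor that is closer to this edge. Let $B_a$ be a smooth
convex function that vanishes on $(-\infty,\ell]$ and is affine on
$[2\ell,\infty)$. Scale it so that $\int k_aB_a'=n_a\int k_a$, where $n_a$ is
the degree of $a$. Put $\gamma_a=\int k_aB_a''>0$ and
$\rho_a=k_aB_a''/\gamma_a$, a bounded probability density on $[\ell,2\ell]$.

Let $\chi$ and $\tilde\chi$ be Lipschitz functions with values in $[0,1]$. The
first equals $1$ on $[-\ell/5,\ell/5]$ and vanishes outside $[-\ell/4,\ell/4]$.
The second equals $1$ on $[-\ell/20,\ell/20]$ and vanishes outside
$[-\ell/10,\ell/10]$. Put $s_j=(j-\frac12)\ell$.

The remaining parameters are chosen in the order
\begin{equation}
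v_0,\quad\Delta,\quad1/H,\quad\epsilon,\quad\delta,\quad1/T,\quad1/\beta_0~,
\label{order}
\end{equation}
each positive and sufficiently small given its predecessors. In particular,
$\epsilon H$ is small and $\int_{T/8}^\infty k_a\le\delta$. We take $T$ to be a
multiple of $2\ell$. Constants in $O(\cdot)$ are independent of these parameters
and of time. By $o(1)$ we mean a quantity that can be made uniformly small by
the choice of $\Delta$ and its successors.

An action is a triple $(\theta,v,y)$, consisting of a phase, an offset, and a
message. It is taken from a finite $\delta$-dense product grid in
$(\R/T\Z)\times[-v_0,v_0]\times M$ that includes $v=0$. For $a\sim b$ write
$s=\theta_a-\theta_b\in(-T/2,T/2)$; antipodal phases receive zero payoff. The
payoff to $a$ on this edge is $U_{ab}+\epsilon W_{ab}+\epsilon^2V_{ab}$, where
\begin{align}
U_{ab}&=\begin{cases}
F_{ab}(s+v_a)-f_{ab}v_b~,&s\ge0~,\\
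F_{ab}(s-v_b)+f_{ab}v_a~,&s\le0~,
\end{cases}\label{U}\\
W_{ab}&=g(s)-1_{b=p(a)}B_a(g(s))+1_{a=p(b)}B_b(-g(s))~.\label{W}
\end{align}
Here $g$ is odd and $1$-Lipschitz, equals $s$ for $|s|\le2H$, and vanishes for
$|s|\ge4H$. The two formulas in Eq.~(\ref{U}) agree for $|s|\le w-v_0$. Finally,
$V_{ab}=0$ except that $V_{12}=-V_{21}=V_1-V_2$, where for $\{a,b\}=\{1,2\}$
\begin{equation}
V_a=-\sum_{j\equiv a\ (\mathrm{mod}\ 2)}
\chi(\theta_a-s_j)\,\tilde\chi(\theta_b-s_{j-1})\,|y_a-\Gamma(y_b)|^2~.
\label{V}
\end{equation}
In this sum $j$ runs modulo $T/\ell$, and $y_a,y_b$ are the two agents'
messages. The game is zero-sum and its payoffs are $O(1)$. The formulas also
assign a memory $Q^a$ to actions off the grid.

The history for $y_0$ is generated by the following play. At time $t<0$ each
agent uses the grid phase nearest to $t$ and the offset $0$. It draws its
message from a lottery on grid points within $2\delta$ of $y_0$. A partition of
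unity makes this lottery continuous in $y_0$. The perturbations allowed in the
theorem change each $Q^a$ by $O(\delta)$, and are included in the errors below.

\medskip\noindent\emph{Step 2: the inductive hypothesis.} Call an action
\emph{nearly optimal} if its memory is within $\delta$ of the largest one on
the grid. For $\beta_a\ge\beta_0$, the other actions have total probability at
most $\delta/T$. For $t\ge0$ let $\tilde x^a(t)$ be $x^a(t)$ conditioned on the
nearly optimal actions. For $t<0$ let it be the play just described.

We claim that the phases can be lifted to $\R$ so that, with $t+u_a(t)$ denoting
the mean phase under $\tilde x^a(t)$,
\begin{equation}
|\theta-c_a(t)|\le\Delta\ \text{ on the support of }\tilde x^a(t)~,
\quad\text{where }c_a(t)=t+(\rho_a*u_{p(a)})(t)~.
\label{claim}
\end{equation}
This holds for $t<0$, where $|u_a|\le\delta$. Suppose it holds for $t<t_1$.
Then $u_a=\rho_a*u_{p(a)}+O(\Delta)$. After truncation to $t\ge0$, the first two
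agents therefore satisfy $u_1=\rho_1*u_2+e_1$ and $u_2=\rho_2*u_1+e_2$, with
$e_1,e_2=O(\Delta)$. Thus $u_1=Z*(e_1+\rho_1*e_2)$, and symmetrically for
$u_2$, where $Z=\sum_{j\ge0}(\rho_1*\rho_2)^{*j}$.

By Stone's theorem \cite{Sto66}, the renewal measure of a bounded, compactly
supported probability density differs from a multiple of Lebesgue measure on
$[0,\infty)$ by a finite signed measure. So $u_1$ and $u_2$ are both within
$O(\Delta)$ of the same multiple of $\int_0^t(e_1+e_2)$. Following the map $p$
extends this to all agents, and
\begin{equation}
|u_a(t)-u_b(t')|=O\big(\Delta(1+|t-t'|)\big)
\qquad\text{for all }a,b\text{ and }t,t'<t_1~.
\label{drift}
\end{equation}

Now let $t_1\le t<t_1+\delta$. The number $c_a(t)$ is already determined. Write
a candidate phase of $a$ as $c_a(t)+\sigma$, with $|\sigma|\le T/2$. For
$h>\delta$, write the phase of a neighbor $b$ drawn from $\tilde x^b(t-h)$ as
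$c_a(t)-h-d$. Then $s=\sigma+h+d$ modulo $T$. From now on $\langle\cdot\rangle$
is the average over this draw. Lags $h\le\delta$ contribute only $O(\delta)$ to
$Q^a$, and we set $d=0$ for them. Equations (\ref{claim}) and (\ref{drift}) give
\begin{equation}
|d|=O\big(\Delta(1+h)\big)~,\quad\text{and}\quad
\int\rho_a(h)\langle d\rangle\,dh=0\ \text{ for }b=p(a)~.
\label{d}
\end{equation}
We must show that every nearly optimal action has $|\sigma|\le\Delta$.

\medskip\noindent\emph{Step 3: no agent jumps away.} We have
$U_{ab}=F_{ab}(s)+O(v_0)$. Also $\int k_a(h)\min\{1,\Delta(1+h)\}\,dh=o(1)$, and
lags beyond $T/8$ contribute $O(\delta)$. Hence, uniformly over all actions,
$Q^a=G_a(\sigma)+O(v_0)+o(1)$. Since $G_a$ is peaked and $v_0$ is small, nearly
optimal actions have $|\sigma|\le w/2$.

For $|\sigma|\le w/2$ and $h\le T/8$ we have $-3w/4\le s\le T/4$. On this range
the first formula in Eq.~(\ref{U}) applies, and its term $-f_{ab}v_b$ does not
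depend on $a$'s action. The term $V_b$ vanishes there. Consequently
\begin{equation}
Q^a=\text{const}+\tilde G(\sigma+v)+\epsilon\tilde W(\sigma)
+\epsilon^2\tilde V(\sigma,y)+O(\delta)\qquad\text{for }|\sigma|\le w/2~.
\label{Qlocal}
\end{equation}
Here
\[
\tilde G(\phi)=\sum_{b\sim a}\int k_a(h)\langle F_{ab}(\phi+h+d)\rangle\,dh
=G_a(\phi)+o(1)~,\qquad
\tilde W(\sigma)=\sum_{b\sim a}\int k_a(h)\langle W_{ab}(\sigma+h+d)\rangle\,dh~,
\]
and $\tilde V=\int_\delta^{T/8}k_a\langle V_a\rangle\,dh$ for $a=1,2$, while
$\tilde V=0$ for other agents.

These functions have Lipschitz constants $O(1)$, and the grid is
$\delta$-dense. So a nearly optimal action is, up to $O(\delta)$, at least as
good as any action with $|\sigma|\le w/2$, on the grid or off it. Comparison
with $\sigma=v=0$ gives $|\sigma+v|\le v_0/2$, because $G_a$ is peaked. We may
therefore replace $\sigma$ by any $\sigma'\in[-\Delta,\Delta]$ while keeping
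$\sigma+v$ fixed. This leaves $\tilde G$ unchanged, so
\begin{equation}
\tilde W(\sigma)\ge\max_{|\sigma'|\le\Delta}\tilde W(\sigma')
-O(\epsilon+\delta/\epsilon)~.
\label{compare}
\end{equation}

\medskip\noindent\emph{Step 4: the agents keep time.} For $h\le H$ and
$|\sigma|\le w/2$, Eq.~(\ref{W}) reduces to $s-1_{b=p(a)}B_a(s)$. Both
expressions are Lipschitz in $s$ with constant $O(1)$. Hence
$\tilde W(\sigma)-\tilde W(0)=C(\sigma)+O(\int_H^\infty k_a)$, where
\[
C(\sigma)=\int_0^\infty k_a(h)
\big\langle n_a\sigma-B_a(\sigma+h+d)+B_a(h+d)\big\rangle\,dh
\]
and the draw is from $b=p(a)$. The function $C$ is concave. By the
normalization of $B_a$,
\[
C'(\sigma)=-\int_0^\infty k_a(h)\big\langle B_a'(\sigma+h+d)-B_a'(h)\big\rangle\,dh~.
\]
For $|\sigma|\le\Delta$ the integrand vanishes when $h>3\ell$. Taylor's formula
and Eq.~(\ref{d}) then give $C'(\sigma)=-\gamma_a\sigma+O(\Delta^2)$. By
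concavity, $C'\le-\gamma_a\Delta/4$ to the right of $\Delta/2$, and
$C'\ge\gamma_a\Delta/4$ to the left of $-\Delta/2$. Therefore
\[
C(\sigma)\le\max_{|\sigma'|\le\Delta}C(\sigma')-\gamma_a\Delta^2/8
\qquad\text{for }|\sigma|\ge\Delta~.
\]
By the order of choices (\ref{order}), Eq.~(\ref{compare}) now forces
$|\sigma|<\Delta$. This completes the induction, so Eqs.~(\ref{claim}) and
(\ref{drift}) hold for all times. The agents circulate forever, and play does
not converge.

\medskip\noindent\emph{Step 5: the messages iterate $\Gamma$.} Let $j\ge1$ and
$\{a,b\}=\{1,2\}$, with $a\equiv j$ modulo $2$. Using lifted phases, consider
the measure $\tilde\chi(\theta_b-s_{j-1})\,\tilde x^b(t')\,dt'$ on times and
actions of $b$. Let $\bar y_j\in M$ be the average of $\Gamma(y_b)$ with
respect to it, and put $\bar y_0=y_0$.

Take a nearly optimal action of $a$ at time $t$ with $|\theta-s_j|\le\ell/5$. By
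Eq.~(\ref{drift}), the measure just defined has mass at least $\ell/20$ and is
carried by lags $t-t'\in[\ell/2,2\ell]$. The function $-\tilde V$ is the
integral of $k_a(t-t')|y-\Gamma(y_b)|^2$ against it. Since $1-r\le k_a\le1$ on
these lags, this quadratic has its minimum within $r$ of $\bar y_j$, and its
leading coefficient is at least $\ell/40$. By Eq.~(\ref{Qlocal}), the action's
message minimizes it up to $O(\delta/\epsilon^2)$. Thus $|y-\bar y_j|\le2r$.
For $j=0$ the same bound holds by the choice of history. It follows that
$|\bar y_{j+1}-\Gamma(\bar y_j)|\le\eta/3$ for all $j\ge0$.

To read these points continuously from play, let $\vartheta(t)$ be the circular
mean of the phase under $x^1(t)$, lifted continuously from a value near $0$. It
is within $O(\Delta)$ of every phase in the supports of the $\tilde x^a(t)$.
Whenever $|\vartheta(t)-s_j|\le\ell/6$, the mean message under $x^a(t)$ is
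therefore within $3r$ of $\bar y_j$. Define the signal $y_j$ as the time
average of this mean message with weight $\tilde\chi(\vartheta(t)-s_j)$. It is
completed by time $2j\ell$ and is continuous in the history. Since
$|y_j-\bar y_j|\le3r$, Eq.~(\ref{emulate}) follows.

Finally, take $M=[0,1]$, $\Gamma(y)=\sin^24\pi y$, and $\eta=1/8$. On each of
$I_0=[\frac14,\frac38]$ and $I_1=[\frac58,\frac34]$, the map $\Gamma$ takes the
values $0$ and $1$ at the endpoints. If $y_j$ maps an interval of initial
values $y_0$ onto $I_0$ or $I_1$, then by Eq.~(\ref{emulate}) $y_{j+1}$ maps
subintervals of it onto each of them. So every binary itinerary occurs.

Suppose that two trajectories stay within a small distance $c$ of each other up
to time $2j\ell$. Their functions $\vartheta$ then differ by $O(cT)$. Looking
at times when one of these equals $s_1,\ldots,s_j$, we see that corresponding
signals differ by at most $12r+O(c)<1/4$. The two itineraries therefore agree
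in positions $1,\ldots,j$. Hence $2^j$ trajectories can be distinguished by time
$2j\ell$, at a resolution $c$ that does not depend on $j$.\done

To illustrate the criterion, we begin with two agents and finite histories.

\st{Corollary 1.} \emph{(a) Two agents with convex forgetting curves are
convergent, except precisely when both curves are piecewise linear with all
corners on a common lattice $L\Z$. (b) If two agents with the same continuous
curve are convergent, then so is every network of agents with that curve.
(c) Two agents with the same flat window $k=1_{[0,\tau)}$ have no balance, so
Theorem 2 applies to them.}

\medskip\noindent\emph{Proof.} (a) For convex $k$, integration by parts gives
$\omega^2\hat k=i\omega+\int_{h>0}(1-e^{i\omega h})\,k''(dh)$, which is a L\'evy
exponent. So $\psi_1=\omega^2\overline{\hat k_2}$ and
$\psi_2=\omega^2\overline{\hat k_1}$ form a balance. It is resonant exactly
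when $k_1''$ and $k_2''$ are carried by a common lattice.

(b) Theorem 1 gives a nonresonant balance $(\psi_1,\psi_2)$. For
$\psi=\psi_1+\psi_2$, the product $\psi\hat k$ is real and $\re\psi>0$ away
from $0$. Assign $\psi$ to every agent.

(c) Equation (\ref{balance}) gives $\psi_1=e^{-i\omega\tau}\overline{\psi_2}$,
that is, $\Lambda_1(G)=\Lambda_2(G(-\tau-\cdot))$. So $\Lambda_1(G)\le0$ for
nonnegative $G$ that vanish near $0$, and also for those that vanish near
$-\tau$. By a partition of unity this holds for all nonnegative $G$. Since
$\Lambda_1(1)=\kappa_1\ge0$, we get $\Lambda_1=0$, and then $\Lambda_2=0$.\done

For example, agents with the quadratic tapers $(1-h/\tau_a)_+^2$ are convergent
for any lengths $\tau_1,\tau_2$. In zero-sum rock-scissors-paper they reach the
uniform Nash equilibrium from every history. With the linear tapers
$(1-h/\tau_a)_+$, they are convergent if and only if $\tau_1/\tau_2$ is
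irrational. The special roles of convex and linear kernels recall the scalar
delay equation of Levin and Nohel \cite{Lev64}.

Heterogeneous groups are more demanding than pairs. Let
$\mathcal U=\sum_{j\ge0}\mu^{*j}$ be the renewal measure of the lifetime law,
so that $k*\mathcal U=1$ on $[0,\infty)$. Define an agent's \emph{regret rate}
as the supremum of
$\limsup_{t\to\infty}\max_i t^{-1}\int_0^t(R_i-x\cdot R)$ over all reward
streams with $|R_i|\le1$.

\st{Corollary 2.} \emph{For a forgetting curve $k$ the following are
equivalent.}
\begin{enumerate}
\item[(a)] \emph{Every network in which one agent uses $k$ and the others use
exponential curves is convergent.}
\item[(b)] \emph{Every such network on a path of three agents is convergent.}
\item[(c)] \emph{On $(0,\infty)$, $\mathcal U$ has a nonincreasing density.}
\item[(d)] \emph{For every number $N$ of actions, the regret rate tends to zero
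as $\beta\to\infty$.}
\end{enumerate}
\emph{Moreover, every network whose curves all satisfy (c) is convergent.}

\medskip\noindent\emph{Proof.} Suppose that (c) holds with density $m$, and put
$\nu=-dm$. The Laplace transform of $k*\mathcal U=1$ gives $m(\infty)=\alpha$
and
\begin{equation}
1/\hat k(\omega)=\alpha-i\omega+\int_{h>0}(1-e^{i\omega h})\,\nu(dh)~.
\label{inverse}
\end{equation}
If all curves satisfy (c), then $\psi_a=1/\hat k_a$ is thus a nonresonant
balance. Exponential curves have constant $m$, so (a) and (b) follow.

Equation (\ref{inverse}) also says that
$R=\dot Q+\alpha Q+\int[Q(t)-Q(t-h)]\,\nu(dh)$ almost everywhere. The function
$l=-\log x_i$ is convex in $\beta Q$, with gradient $x-e_i$, where $e_i$ is the
$i$th unit vector. Also $(x-e_i)\cdot\beta Q\ge-\log N$. Hence
\[
\beta\,(x\cdot R-R_i)\ge\dot l-\alpha\log N+\int[l(t)-l(t-h)]\,\nu(dh)~.
\]
Since $l$ is bounded and Lipschitz in time, and $\int\min(1,h)\,\nu(dh)<\infty$,
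the first and last terms average to zero. The regret rate is at most
$(\alpha/\beta)\log N$, which proves (d).

Now suppose that (c) fails. Then $\int\varphi'\,d\mathcal U<0$ for some
nonnegative $\varphi\in C_c^\infty(0,\infty)$. Subtracting a large multiple of
$\varphi$ from a peaked function in $C_c^\infty$, we obtain a peaked $G$ for
which $F_\infty(s)=-\int G'(s+h)\,\mathcal U(dh)$ is negative at $0$. Let $K$
be the operator (\ref{G}) for $k$. Since $k*\mathcal U=1$, we have
$KF_\infty=G$.

The function $F_\infty$ is smooth and vanishes for large $s$. It is bounded,
because $\mathcal U$ has bounded mass on unit intervals. Multiply it by a fixed
smooth cutoff of $s/L$ that equals $1$ for $|s|\le L$, and call the result $F$.
For large $L$ we have $KF=G$ on $[-L,\infty)$, and
$|KF|=O(\int k(h)\min\{1,h/L\}\,dh)$ elsewhere. We thus have
\begin{equation}
F\in C_c^\infty~,\qquad KF\text{ peaked}~,\qquad F(0)<0~.
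\label{bad}
\end{equation}

To disprove (d), take two actions with rewards
$R_1(t)=\sum_{j\in\Z}F(jT-t)-\alpha c$ and $R_2=0$, where $c>0$ is slightly less
than $KF(0)$ and $T$ is large. For $|t|\le T/2$, $Q_1(t)$ is uniformly close to
$KF(-t)-c$. So $Q_1(0)>0$, and $Q_1\ge0$ only at times near $T\Z$, where
$R_1<0$. As $\beta\to\infty$ the agent's average reward tends to a negative
limit, whereas action 2 earns zero. Rescaling the rewards to have $|R_i|\le1$
does not affect this conclusion.

To disprove (b), take the path $1\sim2\sim3$. Agent 1 uses $k$, and agents 2
and 3 use $e^{-\alpha'h}$. Choose a peaked $P\in C_c^\infty$ with $P(0)=-F(0)$
and $\int P=-\int F$. Then $I(s)=\int_{-\infty}^s(F+P)$ has compact support and
$I'(0)=0$. For small $\alpha'$, the functions
\[
G_3(s)=\tfrac12\big[P(s)/\alpha'+I(s)\big]
\quad\text{and}\quad
G_2(s)=\tfrac12\big[P(-s)/\alpha'-I(-s)\big]
\]
are peaked. Put $F_{12}=F$ and $F_{32}=\alpha'G_3-G_3'$. Substitution gives
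$F_{21}+F_{23}=\alpha'G_2-G_2'$. So Eq.~(\ref{G}) yields the three peaked
functions $KF$, $G_2$, and $G_3$. By Eq.~(\ref{dual}), any balance must have
$\psi_a=i\lambda_a\omega$ for all $a$. Equation (\ref{balance}) on the edge
$2\sim3$ then forces $\lambda_2=\lambda_3=0$, and so $\lambda_1=0$. There is no
balance, and Theorem 2 applies.\done

Kernels with property (c) are the completely positive kernels of Cl\'ement and
Nohel \cite{Cle81}. They include all log-convex curves \cite{Bro80}, such as
mixtures of exponentials and the power laws $(1+h)^{-\gamma}$ with $\gamma>1$.
They include no finite history. Indeed, if the support of $k$ were $[0,\tau]$,
then $\int_0^\tau m(t-h)k(h)\,dh=1$ for all $t>\tau$. A nonincreasing $m$ would
then be constant, and $k$ would be exponential.

Exponential decay itself lies on the boundary of this class. For
$0<\epsilon\le1/3$, the curve $(1+\epsilon)e^{-h}-\epsilon e^{-2h}$ is convex,
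but its renewal density
\[
m(t)=1-\epsilon+\frac{\epsilon(1+\epsilon)}{2+\epsilon}
\big(1-e^{-(2+\epsilon)t}\big)
\]
increases. An agent with this curve converges against any one exponential
partner. With two suitable exponential partners it can be chaotic, however
small $\epsilon$ is. Linear stability analysis does not detect this. All three
transforms $\hat k_a$ have positive real part, so the local argument for
Theorem 1(i), with weights $1/\hat k_a$, shows that the equilibrium remains
locally stable in every zero-sum game.

Several questions remain. We have not treated nonintegrable curves, nor
discontinuous curves that admit only resonant balances. The games of Theorem 2
are large and are tailored to the curves, and we do not know how few actions
suffice. The theorem gives nonconvergence on an open set of histories and
positive topological entropy, but not positive Lyapunov exponents for typical
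histories. Finally, Eqs.~(\ref{model}) use expected rewards, so sampling noise
is left out.

We extended the coupled replicator equations to general forgetting curves and
found, for continuous curves, the exact condition under which learning
converges in all zero-sum games on a given graph. Pairs and homogeneous
populations can reach equilibrium with finite histories that an adversary could
exploit. Among arbitrary exponentially forgetting partners this is no longer
possible: there, a memory guarantees collective convergence exactly when it
protects its owner from regret.

\end{document}
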